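# The Exact Exponential Fraction of Large Underdetermined Systems on Which ℓ₁-Minimization Misses a Sparse Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be an $n\times m$ matrix with unit columns, drawn from uniform measure, where $m/n\to\tau>1$. Donoho proved that, for small $\rho>0$, $\ell_1$-minimization recovers every vector with $\rho n$ nonzeros unless $\Phi$ lies in an exponentially small exceptional set. We show that this set has measure $\exp\{-nI(\rho,\tau)+o(n)\}$, where $I$ is given by a variational formula involving only one-dimensional Gaussian integrals. The exponent is positive exactly when $\rho$ is below a critical value $\rho_c(\tau)$. Above that value, the matrices that still recover every such vector have measure at most $\exp\{-cn^2\}$. The proofs use Ruelle cascades, the cavity method, and a noise-sensitivity estimate for approximate null vectors.

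## 1 Introduction

A sufficiently sparse solution of a random underdetermined system can be found by linear programming. Donoho [6] proved this in a strong form: a single draw of the matrix serves for all vectors with up to $\rho n$ nonzeros, unless the draw is exceptional. No efficient test for being exceptional is known, so the measure of the exceptional set is the guarantee on which a user relies.

This paper answers two questions about that guarantee.

- At what exponential rate does the fraction of unusually bad matrices decay?
- How rare are unusually good matrices, which recover more than a typical matrix does?

### 1.1 Background: Bounds on the Exceptional Set

Recovery at proportional sparsity was established in [6] and by Candès and Tao [2]. Donoho [7] obtained much better constants by counting the expected number of faces that a cross-polytope loses under projection. Donoho and Tanner [9] turned that count into explicit exponential bounds. Gaussian comparison gives another approach [18, 19]. Stojnic [20] improved the known sparsity range by comparing exponential moments, and later proposed a general multilevel version of that method [22].

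The estimates in [2, 6, 7, 9, 18, 19, 20] bound the exceptional set from above only. Exact exponents are known for the recovery of *one fixed* vector [21]. There the null space must avoid a convex cone, and both tails are exponential in $n$. Recovery of *every* sparse vector involves a union of exponentially many overlapping cones, and convex duality no longer supplies a converse.

### 1.2 This Paper's Contributions

We find the exact exponent for recovery of every sparse vector, for all $\rho$ and $\tau$. We also prove that the opposite tail has speed at least $n^2$, in contrast with the case of a fixed vector.

Much of the method comes from spin glass theory. We adapt Guerra's interpolation [12], Poissonized as in [11], and the Aizenman–Sims–Starr scheme [1]. We rely on Panchenko's ultrametricity theorem [15]. Fractional moments were used for large deviations of spin glasses by Talagrand [23] and, at zero temperature, by Chen, Guionnet, Ko, Lacroix-A-Chez-Toine, and Mourrat [4]. Typical free energies of the related perceptron and orthogonally invariant models are treated in [5, 14].

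Huang and Sellke [13] deduced deviations of speed $n^2$ in spherical models from an abundance of nearly orthogonal states. We follow that principle. To produce the states we use Latała's argument [24, Sec. 1.4] and Chatterjee's log-convexity argument [3].

Section 2 states the theorem and reduces it to four lemmas, which are proved in Sections 3 through 7. Section 8 shows that the single-level version of our formula is never optimal where it is positive. Section 9 restates the result for polytopes.

## 2 Overview

The columns of $\Phi$ are independent and uniform on $\mathbb S^{n-1}$, and $m/n\to\tau>1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

We use the *equivalence breakdown point* of [6]. Thus $\mathrm{EBP}(\Phi)>k$ means that every $x_0$ with at most $k$ nonzeros is the unique solution of
$$\min\|x\|_1\quad\text{subject to}\quad \Phi x=\Phi x_0 .$$
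Each such $x_0$ is then also the unique sparsest solution.

**DEFINITION 2.1** A *profile* is a positive nondecreasing step function $\gamma$ on $[0,1)$. Write $\gamma_j$ for its value on $[s_{j-1},s_j)$, where $0=s_0<\dots<s_r=1$. It is *admissible* if $\int_0^1\gamma<1$. For $F:\mathbb R^l\to\mathbb R$ and $Z$ standard Gaussian in $\mathbb R^l$, set $F_r=F$,
$$F_{j-1}(h)=\frac1{\gamma_j}\log E\exp\{\gamma_jF_j(h+\sqrt{s_j-s_{j-1}}\,Z)\},\qquad L_\gamma(F)=F_0(0).$$

For real $h$ and $\lambda,\mu\ge0$, put
$$q(h)=\frac{h^2}2,\qquad f_{\lambda,\mu}(h)=\max\Big\{\frac{(|h|+\lambda)^2}2-\mu,\ \frac{(|h|-\lambda)_+^2}2\Big\},$$
and define
$$I(\rho,\tau)=\sup_{\gamma\text{ admissible},\ \lambda,\mu\ge0}\ \gamma(0)\,\big\{L_\gamma(q)-\tau L_\gamma(f_{\lambda,\mu})-\rho\mu\big\}.\tag{2.1}$$
Small constant profiles show that $I\ge0$. Let $\rho_c(\tau)=\inf\{\rho>0:I(\rho,\tau)=0\}$.

**THEOREM 2.2** *The function $I$ is finite and convex on $(0,1)\times(1,\infty)$, and $0<\rho_c(\tau)\le\frac12$.*

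(a) *For every $\rho\in(0,1)$,*
$$\lim_{n\to\infty}\frac1n\log P\{\mathrm{EBP}(\Phi)\le\rho n\}=-I(\rho,\tau).$$

(b) *For every $\rho>\rho_c(\tau)$ there is $c>0$ such that, for large $n$,*
$$P\{\mathrm{EBP}(\Phi)\ge\rho n\}\le e^{-cn^2}.$$
*The same bound holds for the probability that some matrix $\Phi'$ with $\|\Phi'-\Phi\|_F\le c\sqrt n$ has $\mathrm{EBP}(\Phi')\ge\rho n$.*

*Remark 2.3.* Deleting columns cannot lower the breakdown point. Hence Theorem 2.4 of [6] holds with any constant below $\rho_c(\tau)$, and it fails with any larger constant. Part (a) gives the optimal rate of convergence in that theorem.

*Remark 2.4.* We do not evaluate (2.1) in closed form. We also claim no matching lower bound in (b), since we do not know whether such matrices exist for large $n$.

### 2.1 Geometric Intuition

Consider the cone
$$\mathcal K_{m,k}=\{x\in\mathbb R^m:\ \|x_S\|_1\ge\|x_{S^c}\|_1\text{ for some }S\text{ with }|S|\le k\}.$$
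The null space criterion [10, Thm. 4.5] says that, for any matrix $\Psi$,
$$\mathrm{EBP}(\Psi)\le k\iff\ker\Psi\cap\mathcal K_{m,k}\ne\{0\}.$$
Let
$$\Pi_{m,k}(h)=\max_{\xi\in\mathcal K_{m,k}}\{h\cdot\xi-|\xi|^2/2\}.$$
This is half the squared length of a projection of $h$ onto the cone. For an $n$-dimensional subspace, the corresponding function has $L_\gamma$-value $nL_\gamma(q)$. So each profile assigns the cone a dimension $L_\gamma(\Pi_{m,k})/L_\gamma(q)$, and (2.1) measures how far these dimensions can fall below $n$.

### 2.2 Analytic Intuition

For the upper bound we trade the equations, one at a time, for a hierarchical Gaussian field. For the lower bound we grow the system. The gain from a new unknown and the gain from deleting an equation are governed by the same Gaussian field, whose covariance is the inner product of residuals. These gains produce the two $L_\gamma$ terms in (2.1).

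Part (b) holds because, above $\rho_c$, the approximate null vectors in the cone point in so many directions that no modification of small proportional rank removes them all.

### 2.3 Proof Outline

Let $A$ be an $n\times m$ standard Gaussian matrix. Write $A=\sqrt n\,\Phi\Theta$ with $\Theta$ positive diagonal, and put
$$D_{n,m,k}=\min\{|Ax|^2:\ x\in\mathcal K_{m,k},\ |x|=1\}.$$
There are four ingredients.

- Lemma 3.1 passes from $A$ to $\Phi$, and from approximate to exact null vectors.
- Lemma 5.1 gives the upper bound in (a) for $A$.
- Lemma 6.1 gives a matching lower bound for $Ee^{-tD/2}$.
- Lemma 7.1 shows that failure above $\rho_c$ survives large perturbations.

We deduce the theorem from them.

*Finiteness.* Let $k=\lfloor\rho n\rfloor$, and let $x$ have $k$ entries equal to $k^{-1/2}$ and the rest zero. The ball of radius $\frac12\sqrt{k/m}$ about $x$ lies in $\mathcal K_{m,k}$. Since $\mathrm{dist}(x,\ker A)^2$ has the $\mathrm{Beta}(\frac n2,\frac{m-n}2)$ law, the kernel meets this ball with probability at least $e^{-Cn}$. Lemma 5.1 then gives $I<\infty$. As a finite supremum of affine functions, $I$ is convex and continuous.

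*Part (a).* The upper bound follows from Lemmas 3.1 and 5.1 and continuity. For the lower bound, fix $\epsilon>0$ and $K>I(\rho,\tau)$. Take $\eta$ from Lemma 3.1 and put $t=2K/\eta^2$. Then
$$P\{\mathrm{EBP}(\Phi)\le(\rho+2\epsilon)n\}\ge P\{D_{n,m,k}\le\eta^2m\}-e^{-Kn}\ge Ee^{-tD_{n,m,k}/2}-2e^{-Kn}.$$
By Lemma 6.1 and continuity, the right side is at least $e^{-nI(\rho,\tau)-o(n)}$. Replace $\rho$ by $\rho-2\epsilon$ and let $\epsilon\to0$.

*The critical value.* Vectors in $\mathcal K_{m,k}$ satisfy $\|x\|_1\le2\sqrt k|x|$, so Lemma 3.2(ii), Lemma 3.1, and (a) give $\rho_c>0$. There is always a nonzero null vector with at most $n+1$ nonzeros, so $\rho_c\le\frac12$.

*Part (b).* By (a) and Lemma 3.1, Lemma 7.1 applies at every sparsity slightly above $\rho_c$. It yields $c_1>0$ and a set $\mathcal G$ of Gaussian measure at least $\frac12$ such that every matrix within Frobenius distance $c_1n$ of $\mathcal G$ has $\mathrm{EBP}<\rho n$.

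By Gaussian isoperimetry, $A$ is within $c_1n/3$ of $\mathcal G$ except with probability $e^{-c_1^2n^2/18}$. Also, $\|A-\sqrt n\Phi\|_F$ is a $1$-Lipschitz function of $A$ with mean at most $\sqrt{2m}$. It therefore exceeds $c_1n/3$ with probability at most $e^{-c_2n^2}$. Outside these two events, $\sqrt n\Phi'$ is within $c_1n$ of $\mathcal G$ whenever $\|\Phi'-\Phi\|_F\le c_1\sqrt n/3$. □

## 3 Passing Between Gaussian and Spherical Columns

**LEMMA 3.1** *For $\epsilon,K>0$ there is $\eta>0$ such that, for large $n$, the following hold outside an event of probability $e^{-Kn}$:*

- $|\mathrm{EBP}(\Phi)-\mathrm{EBP}(A)|\le\epsilon n$.
- *For every $k$, $D_{n,m,k}\le\eta^2m$ implies $\mathrm{EBP}(A)\le k+\epsilon n$.*

We use two elementary lemmas. The first contains the classical volume-ratio proof of Kashin's theorem [17].

**LEMMA 3.2** *For each $K$ there is $c_0\in(0,1)$ such that, for large $n$ and outside an event of probability $e^{-Kn}$:*

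(i) *all $n$ singular values of $A$ are at least $c_0\sqrt m$;*

(ii) *$\|z\|_1\ge c_0\sqrt m|z|$ for all $z\in\ker A$;*

(iii) *$\|\Theta-\mathrm{Id}\|_F\le1/c_0$.*

PROOF: Choose $K_1\ge1$ so that $\|A\|\le K_1\sqrt m$ except with probability $e^{-2Kn}$. For $l\in\{n,m\}$ we have $P\{\chi_l\le c\sqrt m\}\le(Cc)^l$.

A $(c_0/K_1)$-net of $\mathbb S^{n-1}$ bounds the remaining probability that (i) fails by $(3K_1/c_0)^n(2Cc_0)^m$.

By volume comparison, the unit vectors with $\|z\|_1\le c_0\sqrt m$ have a $c_0$-net of size $C^m$, with $C$ independent of $c_0$. The corresponding bound for (ii) is $C^m(CK_1c_0)^n$. Both bounds are below $e^{-2Kn}$ for small $c_0$.

Finally, (iii) follows from Gaussian concentration of $\sqrt n\|\Theta-\mathrm{Id}\|_F=\|A-\sqrt n\Phi\|_F$. □

**LEMMA 3.3** *If $0\ne x\in\mathcal K_{m,k}$ and $\|z-x\|_1\le\epsilon\|x\|_1$ with $\epsilon<1$, then $0\ne z\in\mathcal K_{m,k+\lceil\epsilon m\rceil}$.*

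PROOF: Enlarge the set $S$ for $x$ by the $\lceil\epsilon m\rceil$ largest remaining entries. The mass left outside is at most $(1-\epsilon)\|x\|_1/2$. So the mass inside exceeds the mass outside by at least $\epsilon\|x\|_1$. □

PROOF OF LEMMA 3.1: Work on the event of Lemma 3.2. We have $\ker\Phi=\Theta\ker A$, and for $z\in\ker A$,
$$\|\Theta z-z\|_1\le|z|/c_0\le\|z\|_1/(c_0^2\sqrt m).$$
Lemma 3.3, applied in both directions, gives the first claim.

Now let $x\in\mathcal K_{m,k}$ be a unit vector with $|Ax|\le\eta\sqrt m$, where $\eta\le c_0/2$. Its projection $z$ onto $\ker A$ satisfies $|z-x|\le\eta/c_0$. Hence $\|z\|_1\ge c_0\sqrt m/2$ and $\|z-x\|_1\le\eta\sqrt m/c_0$. For small $\eta$, Lemma 3.3 gives the second claim. □

## 4 Nested Averages and Cascades

### 4.1 Separating the Coordinates

The recursion shows that $L_\gamma(F)$ is nondecreasing in both $F$ and $\gamma$. It commutes with adding constants and with monotone limits of bounded functions. It is additive over functions of disjoint sets of coordinates, and $L_\gamma(cF)=cL_{c\gamma}(F)$ for $c>0$. Gaussian integration gives, for real $c$,
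$$L_\gamma(cq)=\frac c2\int_0^1\frac{ds}{1-c\int_s^1\gamma}\quad\text{if }c\int_0^1\gamma<1,\qquad L_\gamma(cq)=\infty\quad\text{otherwise}.\tag{4.1}$$

**LEMMA 4.1** *Let $\gamma$ be admissible. Then $L_\gamma(\Pi_{m,k})\le mL_\gamma(f_{\lambda,\mu})+k\mu$ for all $\lambda,\mu\ge0$. Moreover, if $k/m=\kappa\in(0,1)$ is fixed and $m\to\infty$,*
$$m^{-1}L_\gamma(\Pi_{m,k})\to\inf_{\lambda,\mu\ge0}\{L_\gamma(f_{\lambda,\mu})+\kappa\mu\}.$$

PROOF: The inequality follows from
$$f_{\lambda,\mu}(h)=\max_{\xi\in\mathbb R,\ \iota\in\{0,1\}}\{h\xi-\xi^2/2+\lambda(2\iota-1)|\xi|-\mu\iota\},\tag{4.2}$$
where $\iota$ marks membership in $S$.

For the converse, let $G(\lambda,\mu)=L_\gamma(f_{\lambda,\mu})+\kappa\mu$. Since $f_{\lambda,\mu}\ge(\lambda^2/2-\mu)_+$, we have $G\ge\kappa\lambda^2/4+\kappa\mu/2$. So for $\epsilon>0$, the function $G-\epsilon\log(\lambda\mu)$ has a minimizer with $\lambda,\mu>0$. Write $f$ for the corresponding $f_{\lambda,\mu}$ and $f_j$ for its iterates in Definition 2.1.

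Let $Q$ be the law of the Gaussian increments tilted by $\prod_je^{\gamma_j(f_j-f_{j-1})}$, with each $f_j$ evaluated at the $j$th partial sum. Let $h$ be the full sum. Jensen's inequality at each level gives
$$L_\gamma(F)\ge mL_\gamma(f)+E_{Q^{\otimes m}}\Big[F-\sum_if(h_i)\Big].\tag{4.3}$$
Taking $m=1$ and $F=f+cq$ with small $c>0$ shows that $E_Qh^2<\infty$.

The maximizer $(\xi(h),\iota(h))$ in (4.2) is unique for almost every $h$. All the iterates are finite and convex in $(\lambda,\mu)$, so we may differentiate under the expectations. The first-order conditions are
$$\lambda E_Q[(2\iota-1)|\xi|]=\epsilon,\qquad\mu(\kappa-E_Q\iota)=\epsilon.$$
By the law of large numbers, $(\xi(h_i))_{i\le m}\in\mathcal K_{m,k}$ with $Q^{\otimes m}$-probability tending to one. Since $\Pi_{m,k}\ge0$ and the law of large numbers also holds in $L^1$,
$$\liminf m^{-1}E_{Q^{\otimes m}}\Pi_{m,k}\ge E_Q[h\xi-\xi^2/2]=E_Qf+\kappa\mu-2\epsilon.$$
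Insert this in (4.3) and let $\epsilon\to0$. □

### 4.2 Known Facts About Cascades

We quote three results; see [15, Chaps. 1–2] and [16].

**(C1)** Let $0<\theta<1$, and let $(v_\alpha)$ be a Poisson process on $(0,\infty)$ with intensity $\theta v^{-1-\theta}dv$. Let $Y_\alpha>0$ be i.i.d., independent of it, with $EY^\theta<\infty$. Then $\sum v_\alpha Y_\alpha$ has the law of $(EY^\theta)^{1/\theta}\sum v_\alpha$, and $E|\log\sum v_\alpha|<\infty$. Two indices sampled with weights proportional to $v_\alpha Y_\alpha$ differ with average probability $\theta$.

**(C2)** Let $0<\theta_1<\dots<\theta_r<1$. On a tree with leaves $\mathbb N^r$, give the children of each vertex at depth $j-1$ the points of an independent process as in (C1), with parameter $\theta_j$. The normalized products along paths are the *cascade weights* $v_\alpha$.

Attach independent marks to the nonroot vertices, identically distributed within each level. Let $X_\alpha$ be a fixed function of the marks on the path to $\alpha$, with all exponential moments finite. Then $E\log\sum v_\alpha e^{X_\alpha}$ is obtained by applying $X\mapsto\theta_j^{-1}\log E_je^{\theta_jX}$ for $j=r,\dots,1$, where $E_j$ integrates the level-$j$ mark. For two leaves sampled with weights proportional to $v_\alpha e^{X_\alpha}$, the depth $\alpha\wedge\alpha'$ of their last common ancestor is less than $j$ with average probability $\theta_j$.

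In particular, take $\theta_j=\gamma_j/\beta$ and standard Gaussian marks, and put $h_\alpha=\sum_j\sqrt{s_j-s_{j-1}}\,Z_{\alpha_1\dots\alpha_j}$. Then $\beta^{-1}E\log\sum v_\alpha e^{\beta F(h_\alpha)}=L_\gamma(F)$.

**(C3)** Let $(R_{ij})_{i,j\ge1}$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose it obeys the Ghirlanda–Guerra identities
$$l\,E[\psi R_{1,l+1}^p]=E\psi\,ER_{12}^p+\sum_{i=2}^lE[\psi R_{1i}^p]$$
for all $l,p\ge1$ and all continuous functions $\psi$ of $(R_{ij})_{i,j\le l}$. Then $R_{12}\ge0$. The law of the array is determined by the law of $R_{12}$ and depends weakly continuously on it. The arrays $(s_{\alpha^i\wedge\alpha^j})$ sampled from a cascade obey these identities.

### 4.3 Forcing the Cascade Structure

Fix $\theta\in(0,1)$. A *system* is a random finite nonzero measure $\nu$, whose total mass has a finite $\theta$-moment, together with a possibly random map $w$ from its underlying space into a Euclidean unit ball. For $\sigma\ge1$ and $u=(u_p)_{p\ge0}$ with $u_p\in[1,2]$, put
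$$H(w)=\sigma u_0|w|^2+\sigma\sum_{p\ge1}2^{-p}u_pW_p(w).$$
Here the $W_p$ are centered Gaussian fields with covariance $(w\cdot w')^p$, independent of each other and of the system. We write $E_u$ for averaging over independent uniform $u_p$.

Take i.i.d. copies of $(\nu,w,H)$ and weights as in (C1). Form the measure $\sum_\alpha v_\alpha\,\delta_\alpha\otimes e^{H_\alpha(w_\alpha)}\nu_\alpha$. Let $\mathcal Z$ be its mass, and let $\langle\cdot\rangle$ average over independent samples from its normalization. The overlaps of the samples are
$$R_{ij}=1_{\{\alpha^i=\alpha^j\}}\,w^i\cdot w^j.$$

By Jensen's inequality, deleting $H$ changes $E\log\mathcal Z$ by $O(\sigma^2)$. Next, suppose that $(\nu,w)$ is replaced by $(e^{-Y}\nu,w')$, where $Y$ and $w'$ do not depend on the $W_p$. Jensen's inequality and Gaussian integration by parts give
$$E\log\mathcal Z'-E\log\mathcal Z\ge E\langle-Y+H(w')-H(w)\rangle\ge-E\langle Y\rangle-C\sigma^2E\langle|w-w'|\rangle.\tag{4.4}$$

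The next lemma adapts the perturbation argument of [15, Sec. 3.2]. Define the *defect*
$$\Delta(u)=E\big\langle\big||w|^2-E\langle|w|^2\rangle\big|\big\rangle+\sum_{p\ge1}2^{-p}\min\big\{1,\ \sigma^{-1}E\langle|W_p-E\langle W_p\rangle|\rangle\big\}.$$

**LEMMA 4.2** *As $\sigma\to\infty$, $E_u\Delta\to0$ uniformly over all systems.*

*Every sequence of perturbed systems with $\Delta\to0$ has a subsequence along which $R_{11}$ tends to a constant $r_*$ and $R_{12}$ tends in law to $r_*U$. Here $U\in[0,1]$ has a distribution function $\zeta$ with $\zeta(0)\ge\theta$.*

*Given the perturbed system, let $g$ be a centered $\mathbb R^l$-valued Gaussian field with independent coordinates of covariance $R$. For $\beta>0$, bounded continuous $F$, and profiles $\gamma^-\le\beta\zeta\le\gamma^+\le\beta$, along that subsequence,*
$$L_{\gamma^-}\big(F(\sqrt{r_*}\,\cdot)\big)\le\lim\frac1\beta E\log\langle e^{\beta F(g)}\rangle\le L_{\gamma^+}\big(F(\sqrt{r_*}\,\cdot)\big).\tag{4.5}$$

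PROOF: View $G=\log\mathcal Z$ as a convex function of one $u_p\in[0,3]$. By (C1), $E|G-EG|$ depends only on $\theta$. Suppose $|EG'|\le b$ with $b\ge1$. Then $\int_1^2EG''\le2b$. Comparing $G'$ with difference quotients of step $b^{-1/2}$ also gives $\int_1^2E|G'-EG'|\le C_\theta\sqrt b$.

For $p\ge1$ we have $G'=\sigma2^{-p}\langle W_p\rangle$, and $G''$ is the variance of $\sigma2^{-p}W_p$ under $\langle\cdot\rangle$. Integration by parts allows $b=C\sigma^2$. Hence $E_uE\langle|W_p-E\langle W_p\rangle|\rangle\le C_{p,\theta}$. For $p=0$ take $b=\sigma$, so the first term of $\Delta$ has mean $O(\sigma^{-1/2})$. This proves the first claim.

Now suppose $\Delta\to0$, and extract a subsequence along which the overlap array converges in law. Its diagonal is a constant $r_*$. The case $r_*=0$ is trivial, with $U=0$. Otherwise use
$$E\langle\psi W_p(w^1)\rangle=\sigma2^{-p}u_p\,E\Big\langle\psi\Big(\sum_{i\le l}R_{1i}^p-lR_{1,l+1}^p\Big)\Big\rangle.$$
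Subtract $E\langle\psi\rangle E\langle W_p\rangle$ and divide by $\sigma$. In the limit the diagonal terms cancel, and the identities of (C3) remain. So $U\ge0$, and (C1) gives $\zeta(0)\ge\theta$.

Finally, approximate the logarithm by polynomials on the range of $e^{\beta F}$. Each moment of $\langle e^{\beta F(g)}\rangle$ is the mean of a continuous function of finitely many overlaps. By (C2) and (C3), the limit in (4.5) therefore exists and equals $\lim_iL_{\gamma^{(i)}}(F(\sqrt{r_*}\,\cdot))$, for any profiles $\gamma^{(i)}<\beta$ converging almost everywhere to $\beta\zeta$. Choose them between $(1-1/i)\gamma^-$ and $\gamma^+$, and use monotonicity. □

## 5 Bounding the Exceptional Set from Above

**LEMMA 5.1** $\ \limsup n^{-1}\log P\{\mathrm{EBP}(A)\le\rho n\}\le-I(\rho,\tau)$.

Fix an admissible $\gamma$, merging steps so that its values increase strictly. Put
$$b(s)=1-\int_s^1\gamma,\qquad\varrho=\int_0^1b(s)^{-2}ds.$$
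Fix $t>0$, $\eta\in(0,1)$, and $\beta>\gamma_r$. Let $k=\lfloor\rho n\rfloor$, and let $X$ be an $\eta$-net of $\mathcal K_{m,k}\cap\mathbb S^{m-1}$ with $|X|\le(3/\eta)^m$.

Use the cascade with $\theta_j=\gamma_j/\beta$ and fields $h_\alpha\in\mathbb R^m$. To each first-level vertex $\alpha_1$ attach an independent $i\times m$ Gaussian matrix $A_{i,\alpha_1}$ and a perturbation $H_{\alpha_1}$ with $\sigma=\log n$. Define
$$\varphi(i,\omega)=\frac1\beta E_uE\log\sum_\alpha v_\alpha\sum_{x\in X}\exp\Big\{-\frac{\beta t}2|A_{i,\alpha_1}x|^2+\beta\sqrt\omega\,h_\alpha\cdot x+H_{\alpha_1}(x)\Big\}.$$
Grouping the leaves by $\alpha_1$ puts us in the setting of Section 4.3, with $\theta=\theta_1$ and $w=x$.

### 5.1 Individual Step

**LEMMA 5.2** *Uniformly in $i\ge0$ and $\omega>0$, as $n\to\infty$,*
$$\varphi(i+1,\omega)-\varphi(i,\omega)-\varrho\,\partial_\omega\varphi(i,\omega)\le-L_\gamma(q)-\frac\varrho2+\frac\varrho{2t}+o(1).$$

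PROOF: The new row acts as a scalar Gaussian field $g$ of covariance $R$. After integration by parts in $h_\alpha$, the left side is the $E_u$-average of the bounded quantity
$$\frac1\beta E\log\langle e^{-\beta tq(g)}\rangle-\frac{\varrho\beta}2E\langle1-s_{\alpha^1\wedge\alpha^2}R_{12}\rangle.\tag{5.1}$$
If the claim failed, (5.1) would exceed the bound by a fixed amount along a sequence of $(n,i,\omega,u)$ with $\Delta\to0$. Apply Lemma 4.2 to that sequence; here $r_*=1$.

Use (4.5) with $F=\max(-tq,-K)$. Let $K\to\infty$, and then let $\gamma^+$ decrease to $\beta\zeta$. By (4.1), the first term of (5.1) has upper limit at most
$$-\frac12\int_0^1\frac{dz}{\chi(z)},\qquad\text{where }\ \chi(z)=\frac1t+\beta\int_z^1\zeta.$$

By (C2), $S=s_{\alpha^1\wedge\alpha^2}$ has distribution function $\gamma/\beta$ on $[0,1)$. Under any coupling of $S$ and $U$,
$$\beta E(1-SU)=\beta\iint P\{S\le s\text{ or }U\le z\}\,ds\,dz\ge\iint\max\{\gamma(s),\beta\zeta(z)\}\,ds\,dz,$$
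with integrals over $[0,1]^2$.

Let $s(z)$ be the inverse of $s\mapsto\varrho^{-1}\int_0^sb^{-2}$, and write $\bar b(z)=b(s(z))$, so that $s'(z)=\varrho\bar b^2$. Bound the maximum below by $\beta\zeta(z)$ for $s<s(z)$, and by $\gamma(s)$ otherwise. After integration by parts, the double integral is at least
$$\int_0^1\big[\beta\zeta(z)s(z)+1-\bar b\big]dz=\int_0^1\big[\varrho\chi\bar b^2-\bar b\big]dz+1-\frac1t.$$
The upper limit of (5.1) is therefore at most
$$-\frac12\int_0^1\Big[\frac1\chi+\varrho^2\bar b^2\chi-\varrho\bar b\Big]dz-\frac\varrho2+\frac\varrho{2t}.$$
By the arithmetic-geometric mean inequality, the integrand is at least $\varrho\bar b$. Since $\int\varrho\bar b\,dz=\int ds/b=2L_\gamma(q)$, we have a contradiction. □

### 5.2 Proof of Lemma 5.1

Let $N_z$ be Poisson with mean $z\in[0,n]$. The derivative of $E\varphi(N_z,\varrho(n-z))$ in $z$ is the mean of the left side of Lemma 5.2. One row changes $\varphi$ by at most $t/2$, so replacing $N_n$ by $n$ costs $O(\sqrt n)$. Hence
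$$\varphi(n,0)\le\varphi(0,\varrho n)-nL_\gamma(q)-\frac{\varrho n}2+\frac{\varrho n}{2t}+o(n).$$

For $x\in X$ we have $\sqrt{\varrho n}\,h\cdot x\le\Pi_{m,k}(h)+\varrho n/2$. By (C2) and Lemma 4.1,
$$\varphi(0,\varrho n)\le mL_\gamma(f_{\lambda,\mu})+k\mu+\frac{\varrho n}2+\frac m\beta\log\frac3\eta+o(n).$$

Let $p_n=P\{\mathrm{EBP}(A)\le k\}$. The kernel of $A$ is independent of $\|A\|$, and $\|A\|\le3\sqrt m$ with probability at least $\frac12$. So with probability at least $p_n/2$, some $x\in X$ has $|Ax|\le3\eta\sqrt m$. By (C2),
$$\varphi(n,0)\ge\frac1{\gamma(0)}\log\frac{p_n}2-\frac92t\eta^2m-o(n).$$

Combine the three displays and divide by $n$. Let $n\to\infty$, $\beta\to\infty$, $\eta\to0$, and $t\to\infty$, in that order. Then optimize over $\gamma,\lambda,\mu$. □

## 6 Bounding the Exceptional Set from Below

**LEMMA 6.1** *For $t>0$ and rational numbers $\rho'\in(0,\rho)$ and $\tau'\in(1,\tau)$,*
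$$\liminf\frac1n\log E\exp\{-tD_{n,m,\lfloor\rho n\rfloor}/2\}\ge-I(\rho',\tau').$$

Fix $a\in(0,1)$ and $\epsilon>0$. We will choose $\beta>1$ large, and then a large integer $d$ for which $M=\tau'd$ and $k_0=\rho'd$ are integers. Write $\kappa=k_0/M$ and $\Pi=\Pi_{M,k_0}$.

*System $(i,j)$* uses an $id\times jM$ Gaussian matrix $A$. Put $y=Ax$, let $dx$ be the uniform probability on the unit sphere, and set
$$\nu(dx)=1_{\mathcal K_{jM,jk_0}}(x)\,e^{-\beta t|y|^2/2}dx,\qquad w=\frac y{\sqrt{|y|^2+id}}.$$
Perturb it as in Section 4.3, with $\theta=1/\beta$ and $\sigma=\log J$, where $J\to\infty$. Put
$$\varphi(i,j)=\beta^{-1}E\log\Big(\mathcal Z\Big/\sum v_\alpha\Big),$$
which depends on $u$ and $J$. By (C1),
$$\varphi(J,J)\le\log E\exp\{-tD_{Jd,JM,Jk_0}/2\}+O(\sigma^2).\tag{6.1}$$
The cone contains a spherical cap of fixed radius (Section 2.3), so Jensen's inequality gives $|\varphi(j,j)|=O(j+\sigma^2)$.

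### 6.1 Adding Columns and Deleting Rows

Let $p$ be the density of $N(0,(t/\tau')\mathrm{Id}_M)$. For $h\in\mathbb R^M$ and $h'\in\mathbb R^d$, define
$$V_K(h)=\min\Big\{K,\ \frac1\beta\log\int_{\xi\in\mathcal K_{M,k_0},\,|\xi|\le K}e^{\beta(h\cdot\xi-|\xi|^2/2)}p(\xi)\,d\xi\Big\},$$
$$U_K(h')=\min\{K,\ a^2|h'|^2/2\}.$$
Both are bounded and continuous. The lower bound on $V_K$ follows from the symmetry $\xi\mapsto-\xi$.

In this subsection $n=(j+1)d$, and $\langle\cdot\rangle$ refers to system $(j+1,j)$. Let $h$ and $h'$ be Gaussian fields with independent coordinates of covariance $t\,1_{\{\alpha^1=\alpha^2\}}\,y^1\cdot y^2/n$.

**LEMMA 6.2** *Fix $K>0$ and $K'\ge0$. Uniformly in $u$ and $\sqrt J\le j<J$,*
$$\varphi(j+1,j+1)-\varphi(j+1,j)\ge\beta^{-1}E\log\langle e^{\beta V_K(h)}\rangle-o(1),\tag{6.2}$$
$$\varphi(j,j)-\varphi(j+1,j)\le\beta^{-1}E\log\langle e^{\beta U_{K'}(h')}\rangle+\frac{td}2-EU_{K'}(\sqrt tZ)+o(1),\tag{6.3}$$
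*where $Z$ is standard Gaussian in $\mathbb R^d$.*

PROOF: We use the elementary bound
$$\Big|\frac y{\sqrt{|y|^2+n}}-\frac{\tilde y}{\sqrt{|\tilde y|^2+\tilde n}}\Big|\le\frac{|y-\tilde y|}{\sqrt n}+\frac{|n-\tilde n|}{\min(n,\tilde n)}.\tag{6.4}$$

*Columns.* A uniform point on the larger sphere can be written as
$$x'=\frac{(x,\ \xi/\sqrt{tn})}{\sqrt{1+|\xi|^2/(tn)}}.$$
Here $x$ is uniform on the smaller sphere. The vector $\xi$ is independent of $x$, and its density, a scaled Student density, converges locally uniformly to $p$. If $x\in\mathcal K_{jM,jk_0}$ and $\xi\in\mathcal K_{M,k_0}$, then $x'$ lies in the larger cone.

Let $\Gamma$ be the $n\times M$ block of new columns, and realize $h$ as $-\sqrt{t/n}\,\Gamma^{\mathsf T}y$. For $|\xi|\le K$,
$$\frac t2\big|[A\ \Gamma]x'\big|^2\le\frac t2|y|^2-h\cdot\xi+\frac{|\xi|^2}2+\frac{K^2}2\big\|\Gamma^{\mathsf T}\Gamma/n-\mathrm{Id}\big\|.$$

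Let $\pi_h$ be the probability measure proportional to the integrand in $V_K(h)$, on the domain of that integral. Consider the auxiliary system $e^{\beta V_K(h)}\pi_h(d\xi)\,\nu(dx)$ with the old map $w$. Its value of $\varphi$ is $\varphi(j+1,j)+\beta^{-1}E\log\langle e^{\beta V_K(h)}\rangle$. The measure of system $(j+1,j+1)$ dominates the auxiliary measure multiplied by $e^{-Y}$, where
$$Y=\tfrac12\beta K^2\|\Gamma^{\mathsf T}\Gamma/n-\mathrm{Id}\|+o(1).$$
By (6.4), the two maps differ by $O((1+\|\Gamma\|)/n)$.

The auxiliary distribution of $(\alpha,x)$ has bounded density relative to $\langle\cdot\rangle$, and the latter is independent of the new columns. So under the auxiliary distribution, $Y$ has mean $o(1)$ and the difference of the maps has mean $O(n^{-1/2})$. Since $\sigma^2n^{-1/2}\to0$, (4.4) gives (6.2).

*Rows.* Let $y^+$ be the last $d$ coordinates of $y$. Apply (4.4) to system $(j,j)$, padding its map with zeros. Take for $w'$ the map of system $(j+1,j)$, and take
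$$Y=\beta\big(t|y^+|^2/2-U_{K'}(\sqrt t\,y^+)\big).$$
System $(j,j)$ is independent of the last $d$ rows, so under its averaged distribution $y^+$ is standard Gaussian. With (6.4), this gives (6.3) with $\sqrt t\,y^+$ in place of $h'$.

It remains to replace $\sqrt t\,y^+$ by $h'$. In each copy of system $(j+1,j)$, replace $(A,H)$ by $(OA,H\circ O^{-1})$, where $O$ is an independent Haar orthogonal matrix. This preserves the law of the system and leaves $\langle\cdot\rangle$ unchanged. The last $d$ rows of $O$ can be written as $(\Gamma^{\mathsf T}\Gamma)^{-1/2}\Gamma^{\mathsf T}$, where $\Gamma$ is now an independent $n\times d$ Gaussian matrix. Thus $\sqrt t\,y^+$ becomes $(\Gamma^{\mathsf T}\Gamma/n)^{-1/2}h'$. The matrix factor tends to the identity in probability, so its effect on $U_{K'}$ tends to zero, uniformly in $h'$. □

**LEMMA 6.3** *If $\beta$ exceeds a constant depending only on $a,\epsilon,t,\rho',\tau'$, then $\lim_{K\to\infty}V_K\ge a\Pi-\epsilon M$ pointwise.*

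PROOF: Let $\xi^*$ attain $\Pi(h)$, with associated set $S$ of size $k_0$. Optimality along the ray through $\xi^*$ gives $|\xi^*|^2=2\Pi$ and $|h-\xi^*|\le|h|$. Keeping the $k_0$ largest entries of $h$ shows that $|h|^2\le2\Pi/\kappa$.

Consider increments $\delta$ whose entries off $S$ lie in $[0,1/\beta]$, and whose entries on $S$ have the signs of $\xi^*$ (positive at zeros) and magnitudes in $[1/(\kappa\beta),\,1/(\kappa\beta)+1/\beta]$. They form a box of volume $\beta^{-M}$. On it, $\xi^*+\delta\in\mathcal K_{M,k_0}$ and $|\delta|\le\ell:=2\sqrt M/(\kappa\beta)$. Integrating over this box gives
$$\lim_KV_K\ge\Pi-\ell\sqrt{2\Pi/\kappa}-\frac{\ell^2}2-\frac{\tau'(2\Pi+\ell^2)}{\beta t}-\frac M\beta\log\big(\beta\sqrt{2\pi t/\tau'}\big).$$
Now use $\ell\sqrt{2\Pi/\kappa}\le(1-a)\Pi/2+\ell^2/(\kappa(1-a))$. □

### 6.2 Proof of Lemma 6.1

Fix $\beta$ as in Lemma 6.3, and let $\Lambda=\liminf_JE_u\varphi(J,J)/J$. This number is finite.

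Along a subsequence of $J$, the increments $\varphi(j+1,j+1)-\varphi(j,j)$, averaged over $u$ and over $\sqrt J\le j<J$, converge to $\Lambda$. They are bounded below by Lemma 6.2, and the average defect of system $(j+1,j)$ tends to zero by Lemma 4.2. We can therefore choose $(j,u)$, depending on $J$, so that the defect tends to zero and the increment has upper limit at most $\Lambda$. Apply Lemma 4.2 to these systems.

With $n=(j+1)d$, Jensen's inequality gives
$$E\langle\beta t|y|^2/2\rangle\le E\log\langle e^{\beta t|y|^2/2}\rangle\le\beta tn/2+O(\sigma^2).$$
For the second step, write the middle term as a difference of two values of $E\log\mathcal Z$, delete $H$ from both, and apply Jensen again. It follows that $|y|^2/n=|w|^2/(1-|w|^2)$ tends in probability to a constant $T\in[0,1]$.

The fields $h,h'$ have the form $\sqrt{t/(1-|w|^2)}\,g$, so (4.5) applies to them with $tT$ in place of $r_*$. Put $c=a^2tT$. Let $K,K'\to\infty$ in Lemma 6.2, and use Lemma 6.3 and the $2$-homogeneity of $\Pi$. For profiles $\gamma^-\le\beta\zeta\le\gamma^+\le\beta$ with $c\int\gamma^+<1$, we obtain
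$$\Lambda\ge L_{\gamma^-}(c\Pi)-dL_{\gamma^+}(cq)-\epsilon M-(1-a^2)td/2.\tag{6.5}$$

Taking $K'=0$ instead gives $\Lambda\ge L_{\gamma^-}(atT\,\Pi)-\epsilon M-td/2$. Since $\Pi(h)\ge q(h_1)$ and $\Lambda<\infty$, (4.1) forces
$$c\int_0^1\gamma^-<a.\tag{6.6}$$

We now round to a finite family of profiles. For an integer $N$, take
$$\gamma^-(s)=\frac{\lfloor N\beta\zeta(\lfloor Ns\rfloor/N)\rfloor}N,\qquad\gamma^+(s)=\beta\zeta\Big(\frac{\lfloor Ns\rfloor+1}N\Big),\qquad c^-=\frac{\lfloor Nc\rfloor}N.$$
Then $\gamma^-\ge1$, because $\zeta(0)\ge1/\beta$. Also $\int(\gamma^+-\gamma^-)\le(\beta+1)/N$ and $c\le t$. By (4.1) and (6.6), there is an $N$ depending only on $t,a,\epsilon,\beta$ for which $c\int\gamma^+<1$ and
$$L_{\gamma^+}(cq)\le L_{\gamma^-}(c^-q)+\epsilon.$$

If $c^->0$, the profile $\tilde\gamma=c^-\gamma^-$ is admissible and satisfies $\tilde\gamma(0)\ge c^-$. It belongs to a finite family that does not depend on $d$. By Lemma 4.1, if $d$ was chosen large enough for this family, then
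$$L_{\gamma^-}(c^-\Pi)-dL_{\gamma^-}(c^-q)=c^-\{L_{\tilde\gamma}(\Pi)-dL_{\tilde\gamma}(q)\}\ge-\frac{c^-}{\tilde\gamma(0)}\,d\,I(\rho',\tau')-\epsilon M.$$
If $c^-=0$, the left side vanishes. In both cases (6.5) yields
$$\Lambda/d\ge-I(\rho',\tau')-3\epsilon\tau'-(1-a^2)t/2.$$

Return to the original dimensions $n,m$, and take $J=\lceil n/d\rceil$. For large $n$ we have $JM\le m$ and $Jk_0\le\rho n$. So $D_{n,m,\lfloor\rho n\rfloor}$ is stochastically smaller than $D_{Jd,JM,Jk_0}$. Apply (6.1), and let $\epsilon\to0$ and $a\to1$. □

## 7 Stability of Failure

**LEMMA 7.1** *Suppose $P\{\mathrm{EBP}(A)\le k\}=e^{-o(n)}$ for a sequence $k=k_n$, and let $0<\epsilon<\frac12$. There is $c>0$ such that, for large $n$, some set $\mathcal G$ of matrices has Gaussian measure at least $\frac12$ and the following property. Every $\Psi$ within Frobenius distance $cn$ of $\mathcal G$ satisfies $\mathrm{EBP}(\Psi)\le k+2\lceil\epsilon m\rceil$.*

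Take $c_0$ from Lemma 3.2 with $K=1$, and fix $\eta=\epsilon c_0^2/50$. For $B\ge1$ define
$$X_B=\{x\in\mathcal K_{m,k+\lceil\epsilon m\rceil}:\ |x|\le1,\ \|x\|_\infty\le B/\sqrt m,\ \|x\|_1\ge c_0\sqrt m/2\}.$$

### 7.1 Sampling Approximate Null Vectors

Let $\psi(s)=\sqrt{1+s^2}-1$. For a finite set $X$, let $G_A$ be the probability measure on $X$ proportional to $\exp\{-\beta\sum_i\psi((Ax)_i)\}$.

**LEMMA 7.2** *There are constants $B,\beta\ge1$ and, for large $n$, a finite set $X\subset X_B$, invariant under sign changes of the coordinates, such that $E\int|Ax|^2dG_A\le\eta^2m$.*

PROOF: With probability $e^{-o(n)}$ there is a unit null vector in $\mathcal K_{m,k}$ with $\ell_1$-norm at least $c_0\sqrt m$. Delete its $l=\lceil m/B^2\rceil$ largest entries. This removes $\ell_1$-mass at most $\sqrt l$, so for large $B$, Lemma 3.3 places the resulting vector in $X_B$.

Hence, for some fixed set $S$ of size $l$, the following event has probability at least $e^{-o(n)}/\binom ml$: some $x\in X_B$ vanishes on $S$ and has $Ax\in\mathrm{range}(A_S)$.

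Condition on $A_S$, and let $P_S$ be the projection onto its range. The event, and a choice of $x$, depend only on $(\mathrm{Id}-P_S)A_{S^c}$, which is independent of $P_SA_{S^c}$. So the conditional mean of $|Ax|^2$ is at most $l$, and
$$P\Big\{\min_{X_B}|Ax|\le\sqrt{2l}\Big\}\ge\frac{e^{-o(n)}}{2\binom ml}.$$
The minimum is $1$-Lipschitz in $A$. Gaussian concentration therefore gives
$$E\min_{X_B}|Ax|\le\sqrt{2l}+\sqrt{2\log\tbinom ml+o(n)}\le\delta\sqrt m,$$
for any prescribed $\delta\in(0,1)$, once $B$ is large.

Let $X$ be a $\delta$-net of $X_B$, closed under sign changes, with $|X|\le(6/\delta)^m$. Then $E\min_X|Ax|\le3\delta\sqrt m$. The $G_A$-mean of $\sum_i\psi((Ax)_i)$ exceeds its minimum over $X$ by at most $\beta^{-1}\log|X|$. Take $\beta=\delta^{-1}\log(6/\delta)$. Since $\psi(s)\le|s|$,
$$E\int\sum_i\psi((Ax)_i)\,dG_A\le4\delta m.$$

Row $i$ reweights the measure built from the other rows by a decreasing function of $|(Ax)_i|$. This can only lower the mean of $(Ax)_i^4$, so $E\int(Ax)_i^4dG_A\le3$. For $L\ge1$ we have $s^2\le3L\psi(s)+s^4/L^2$. Taking $L=\delta^{-1/3}$ gives $E\int|Ax|^2dG_A\le15\delta^{2/3}m$. Choose $\delta$ small. □

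### 7.2 Sensitivity to Noise

Let $A,A'$ be standard Gaussian matrices with entrywise correlation $r$. Sample $x\sim G_A$ and $x'\sim G_{A'}$ independently, and write $E_r$ for the overall expectation.

**LEMMA 7.3** *Let $r_0=1/(512B^2\beta^4)$. For $b\in(0,1]$ and integers $j\ge1$,*
$$E_{r_0^b}(x\cdot x')^{2j}\le(16B^2j/m)^{bj}.$$

PROOF: Put $F(r,\lambda)=E_r\exp\{\lambda m(x\cdot x')^2\}$ for $\lambda\ge0$. For the moment give row $i$ its own correlation $r_i\in[0,1)$.

The kernel in $F$ is positive semidefinite. So the Hermite expansion of $G_A$ exhibits $F$ as a power series in $(r_i)$ with nonnegative coefficients. Only even powers occur, because $G_A$ is unchanged when a row changes sign. Hence $\partial_{r_i}F\le\partial_{r_i}^2F$. Gaussian differentiation gives
$$\partial_{r_i}^2F=E\sum_{x,x'}e^{\lambda m(x\cdot x')^2}\,\mathrm{tr}\big(\nabla_i^2G_A(x)\,\nabla_i^2G_{A'}(x')\big),$$
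where $\nabla_i$ differentiates in row $i$.

Write $\ell(x)=-\beta\psi((Ax)_i)$, and let a bar denote the $G_A$-mean. Then
$$\nabla_i^2G_A=G_A\Big[(\nabla_i\ell-\overline{\nabla_i\ell})^{\otimes2}+\nabla_i^2\ell-\overline{\nabla_i^2\ell}-\overline{(\nabla_i\ell)^{\otimes2}}+(\overline{\nabla_i\ell})^{\otimes2}\Big].$$
Since $|\psi'|,|\psi''|\le1$, the bracket is an average of a sum of eight tensors $x^e\otimes x^{e'}$, with coefficients bounded by $\beta^2$. Here $x^1=x$, and $x^2,x^3$ are further samples from $G_A$. The trace thus produces $64$ terms. Each is bounded by $\beta^4$ times a product of two absolute inner products between samples from $G_A$ and $G_{A'}$.

All these inner products have the law of $x\cdot x'$. The inequality $2|st|\le s^2+t^2$ and the rearrangement inequality therefore give
$$\partial_{r_i}^2F\le64\beta^4E_r\big[(x\cdot x')^2e^{\lambda m(x\cdot x')^2}\big].$$
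Summing over the $n\le m$ rows yields $\partial_rF\le64\beta^4\partial_\lambda F$. Consequently
$$F\big(r_0,1/(8B^2)\big)\le F\big(0,1/(4B^2)\big).$$

At $r=0$ the samples are independent and their laws are invariant under sign changes. So $x\cdot x'$ is conditionally a Rademacher sum of variance at most $B^2/m$, and the right side is at most $\sqrt2$. This proves the case $b=1$.

Finally, $E_r(x\cdot x')^{2j}=\sum_lc_lr^l$ with $c_l\ge0$ and $\sum c_l\le1$. Hölder's inequality gives $\sum c_lr_0^{bl}\le(\sum c_lr_0^l)^b$. □

### 7.3 Proof of Lemma 7.1

Let $A'=\sqrt rA+\sqrt{1-r}A''$, with $A''$ an independent copy of $A$. Choose $r=r_0^b$ so close to $1$ that $E\|A-A'\|^2\le\eta^2m$. The constant $b>0$ does not depend on $n$.

Set $\pi_A=E[G_{A'}\mid A]$. Two conditionally independent copies of $A'$ have correlation $r$. So Lemmas 7.2 and 7.3 give
$$E\int|Ax|^2d\pi_A\le4\eta^2m,\qquad E\iint(x\cdot x')^{2j}d\pi_A\,d\pi_A\le(16B^2j/m)^{bj}.$$
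Take $j=\lfloor c_3m\rfloor$, where $c_3>0$ satisfies $2(16B^2c_3)^{b/2}\le\eta^2/2$.

Let $\mathcal G$ be the set of matrices $A$ whose singular values lie in $[c_0\sqrt m,3\sqrt m]$ and for which the two integrals are at most $4$ and $8$ times these bounds, respectively. Its measure is at least $\frac58-o(1)$.

Let $A\in\mathcal G$, and let $W$ be *any* subspace of dimension at most $j$. The matrix $\int x^{\otimes j}(x^{\otimes j})^{\mathsf T}d\pi_A$ has squared Frobenius norm $\iint(x\cdot x')^{2j}d\pi_A\,d\pi_A$. Pair it with the projection onto the $j$th symmetric power of $W$, which has dimension at most $4^j$. For large $n$, Cauchy–Schwarz gives
$$\int|P_Wx|^{2j}d\pi_A\le2^j\sqrt8\,(16B^2j/m)^{bj/2}\le\eta^{2j}/4.$$
By Markov's inequality, there is then an $x\in X$ with
$$|Ax|\le8\eta\sqrt m,\qquad|P_Wx|\le\eta.\tag{7.1}$$

Now suppose $\|\Psi-A\|_F\le\eta\sqrt{mj/2}$, a radius of order $n$. At most $j/2$ singular values of $\Psi-A$ exceed $\eta\sqrt m$. Let $W_1$ be the span of their right singular vectors.

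The matrix $A+(\Psi-A)P_{W_1^\perp}$ has all its singular values at least $c_0\sqrt m/2$, and it differs from $\Psi$ by a matrix of rank at most $j/2$. So at most $j/2$ of the $n$ singular values of $\Psi$ are below $c_0\sqrt m/2$. Let $W_2$ be the span of their right singular vectors.

Apply (7.1) with $W=W_1+W_2$, and put $x'=x-P_Wx$. Since $x'\perp W_1$, we have $|\Psi x'|\le(8+3+1)\eta\sqrt m$. Since $x'\perp W_2$, it lies within $24\eta/c_0$ of some $z\in\ker\Psi$. Therefore
$$\|z-x\|_1\le25\eta\sqrt m/c_0=\epsilon c_0\sqrt m/2\le\epsilon\|x\|_1.$$
Lemma 3.3 completes the proof. □

## 8 One Level Is Not Enough

Restricting (2.1) to constant profiles gives
$$I_1(\rho,\tau)=\sup_{0<\gamma<1,\ \lambda,\mu\ge0}\Big\{-\tfrac12\log(1-\gamma)-\tau\log Ee^{\gamma f_{\lambda,\mu}(Z)}-\gamma\rho\mu\Big\}.$$
This is a bound from a single exponential moment, of the kind used in [20].

**THEOREM 8.1** *If $I_1(\rho,\tau)>0$, then $I(\rho,\tau)>I_1(\rho,\tau)$.*

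PROOF: We first show that the supremum is attained. Write $f=f_{\lambda,\mu}$ and $\delta=1-\gamma$. Since $f\ge0$, a maximizing sequence keeps $\gamma$ away from $0$. The bounds $f\ge q-\lambda|h|$ and $f\ge q(h+\lambda)-\mu$ give
$$\log Ee^{\gamma f}\ge\tfrac12\log(1/\delta)+\max\{-\lambda/\sqrt\delta,\ \gamma\lambda^2/(2\delta)-\gamma\mu\}.$$
Average the two entries of the maximum, giving the second weight $\rho/(2\tau)$. The objective is then at most
$$-\frac{\tau-1}2\log\frac1\delta+\frac{\tau\lambda}{\sqrt\delta}-\frac{\rho\gamma\lambda^2}{4\delta}-\frac{\rho\gamma\mu}2.$$
Hence a maximizer exists. It has $\lambda,\mu>0$, since otherwise $f\ge q$ and the objective is negative.

For $F\in\{q,f\}$, let $E_F$ denote expectation for a Brownian path $(h_s)_{s\le1}$ tilted by $e^{\gamma F(h_1)}$. By (4.2), $f=(f')^2/2-\mu\iota$ almost everywhere. Stationarity in $\gamma$ and $\mu$ therefore gives
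$$E_q\,q'(h_1)^2=\tau E_f\,f'(h_1)^2.\tag{8.1}$$

Raise the profile to $\gamma+\vartheta$ on $[1-\epsilon,1)$. At $\vartheta=0$, the derivative of the nested average of $F$ is $\gamma^{-2}$ times the mean conditional relative entropy of the tilted path on that interval. The tilted path has drift $\gamma E_F[F'(h_1)\mid h_s]$. By Girsanov's formula, the derivative equals
$$\frac12\int_{1-\epsilon}^1\Big(E_FF'(h_1)^2-E_F\mathrm{Var}_F\big(F'(h_1)\mid h_s\big)\Big)ds.$$

For $F=q$, the conditional variance is $O(1-s)$. For $F=f$, its mean is at least $c\sqrt{1-s}$. Indeed, $f'$ has a jump, and $h_s$ lies within $\sqrt{1-s}$ of that jump with probability of order $\sqrt{1-s}$. On that event, $h_1$ lands on each side of the jump with conditional probability bounded below.

By (8.1), the objective in (2.1) has derivative at least $c'\epsilon^{3/2}-O(\epsilon^2)$ in $\vartheta$. This is positive for small $\epsilon$. □

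## 9 Polytope Interpretation

Let $Q$ be the convex hull of the columns of $\Phi$ and their negatives. By [8], $\mathrm{EBP}(\Phi)>k$ holds exactly when $Q$ has $2m$ vertices and any $k$ of them, with no antipodal pair, span a face.

Theorem 2.2 therefore describes both tails of the neighborliness of $Q$. For $\rho<\rho_c(\tau)$, the polytope fails to be $\lfloor\rho n\rfloor$-neighborly with probability $e^{-nI(\rho,\tau)+o(n)}$. For $\rho>\rho_c(\tau)$, even among $e^{o(n^2)}$ independent random polytopes, the probability that any is $\lfloor\rho n\rfloor$-neighborly tends to zero.
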